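# Limits to the Convergence Rate of Variance Function Estimators in Semiparametric Regression Under NA Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the variance function $h$ in the model
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\qquad 1\le i\le n.$$
The errors are negatively associated (NA) with bounded fourth moments, $g$ and the trend of $X_i$ are Hölder of order $\gamma\in(0,1)$, and $h$ is Hölder of order $s$. Let $t_i=i/n$ and let $\{u_i\}$ be any rearrangement of $\{t_i\}$. For $u_i=t_i$ the minimax rate in the supremum norm is
$$(n^{-1}\log n)^{s/(2s+1)}+n^{-2\gamma/(2\gamma+1)}.$$
The second term is polynomially larger than its counterpart $n^{-2\gamma}$ for independent errors. The same lower bound holds for every rearrangement, and a corrected Haar wavelet estimator attains it up to a factor $\log n$ on the second term. When that term dominates, some rearrangements force an extra power of $\log n$. If $s\ge\frac12$ and $\gamma<\frac s{2s+1}$, there are rearrangements on which every nonnegative definite quadratic estimator loses a power of $n$. For Lipschitz $h$, the strong rate $O(n^{-1/3}\log n)$ of Hu and Wu is attainable if and only if $\gamma\ge\frac14$.

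**Keywords** Semiparametric regression model, Variance function, Negatively associated errors, Minimax lower bound, Haar wavelet

**2000 MR Subject Classification** 62G08, 62G20, 62C20

## 1 Introduction

Let the observations follow the heteroscedastic model
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad X_i=f(t_i)+\eta_i,\qquad \sigma_i^2=h(u_i),\qquad 1\le i\le n.\tag{1.1}$$
The vector $\beta\in\mathbb R^d$ and the functions $g$, $h$ and $f=(f_1,\dots,f_d)^{\mathrm T}$ are unknown. The points $t_i,u_i\in[0,1]$ are nonrandom and may depend on $n$. The vectors $\eta_1,\eta_2,\dots$ are i.i.d. and independent of the errors, with mean zero and positive definite covariance matrix $V$. The errors $e_i$ are negatively associated.

**Definition 1.1** (see [1]) A family of random variables is *negatively associated* (NA) if any two bounded, coordinatewise nondecreasing functions of disjoint finite subfamilies have nonpositive covariance.

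For NA errors and nonrandom $X_i$, strong consistency in this model was studied by Baek and Liang [2] and, with wavelets, by Hu et al. [3]. For random $X_i$, Hu and Wu [4] state the strong uniform rate $O(n^{-1/3}\log n)$ for wavelet estimators of $\beta$, $g$ and $h$. They take $g,f_r,h$ in a Sobolev space of order above $\frac32$, so these functions are Lipschitz, and they estimate $h$ by smoothing squared residuals. Such results carry rates for independent errors over to NA errors. We ask how far this can go for $h$.

For independent errors and $u_i=t_i=i/n$, the effect of the mean is known. If $g$ and $h$ have smoothness $\gamma$ and $s$, the residual-based estimator of Hall and Carroll [5] has pointwise error of order $n^{-s/(2s+1)}+n^{-2\gamma/(2\gamma+1)}$, which they claimed to be optimal. Wang, Brown, Cai and Levine [6] showed that this claim is incorrect: the optimal second term is $n^{-2\gamma}$, and first differences attain it.

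Under dependence, variation in the mean can be mistaken for covariance of the errors. Yap [7] uses this to show that quadratic estimators of the variance of a sum are in general inconsistent when the means are unrestricted. Park and Kwon [8] use it to find minimax rates for weighted covariances on a known dependency graph of bounded degree. Our lower bounds rest on the same principle. Under NA, however, the range of dependence is unknown and unbounded.

We find two effects. First, the Hall–Carroll term is a true lower bound under NA errors. Second, it matters that (1.1) has two design sequences. When $u_i$ is periodic in $i$, as a time of day would be, nonnegatively weighted averages of squared residuals can miss the optimal exponent. We construct an estimator that attains this exponent for every pairing of the two sequences. For Lipschitz $h$ and the target rate $n^{-1/3}\log n$, the conclusions are as follows.

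| Setting | Condition on $\gamma$ |
|---|---|
| Independent errors, $u_i=t_i$, pointwise loss [6] | $\gamma\ge\frac16$ is necessary and sufficient |
| NA errors, any pairing | $\gamma\ge\frac14$ is necessary and sufficient |
| NA errors, worst pairing, nonnegative definite quadratic estimators | $\gamma\ge\frac13$ is necessary |

Section 2 defines the estimator and lists the conditions. Section 3 states the results, and Section 4 proves them.

## 2 Wavelet Estimators

Fix $0<\gamma<1$, $s>0$ and $L\ge4$. These are the constants in the conditions at the end of this section. Throughout, $n$ is sufficiently large. Put $q=\lceil s\rceil$, $\ell=\log n$ and
$$\rho_n=(\ell/n)^{s/(2s+1)},\quad \delta_n=n^{-2\gamma/(2\gamma+1)},\quad r_n=\rho_n+\delta_n,\quad N=\lceil\ell\rho_n^{-2}\rceil,\quad \lambda=r_n^{-1/2}.$$
Let $K=2^J$ be the largest power of two not exceeding $\min(1/\delta_n,\ell/\rho_n)$. Then
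$$(K/n)^{2\gamma}\le K^{-1}\le2(\delta_n+\rho_n/\ell),\qquad K^2\le N\ell,\qquad \lambda^2\le\sqrt N.\tag{2.1}$$

First we remove the linear part. Write $\Delta x_k=x_{2k}-x_{2k-1}$ for $k\le n/2$. Let $\widehat\beta_n$ be a point of $n^{-1}\mathbb Z^d$ nearest to
$$\Big(\sum_k\Delta X_k\Delta X_k^{\mathrm T}\Big)^{-1}\sum_k\Delta X_k\Delta y_k,$$
or zero if the matrix is singular. Let $z_i$ be $y_i-X_i^{\mathrm T}\widehat\beta_n$ clipped to $[-\lambda,\lambda]$.

Next we form corrected squares. For $0\le k\le2J$, cut $\{1,\dots,n\}$ into $\lfloor n2^{-k}\rfloor$ consecutive *blocks of level $k$*. All have length $2^k$, except that the last absorbs the remainder. These partitions are nested. Let $P_k$ replace a vector by its averages on the blocks of level $k$. Then $P_0=I$, and $D_j=P_j-P_{j+1}$ is the orthogonal projection onto a Haar wavelet space. With products of vectors taken coordinatewise, define
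$$R(z)=(z-P_Jz)^2+2\sum_{j=0}^{J-1}(D_jz)(P_Jz-P_{2J-j}z).\tag{2.2}$$
Since $\sum_{j<J}D_j=I-P_J$, we also have
$$R(z)=z^2-(P_Jz)^2-2\sum_{j=0}^{J-1}(D_jz)(P_{2J-j}z).\tag{2.3}$$

The first term of (2.2) is the usual squared residual. The correction pairs block lengths whose product is $K^2$. As a result, the mean contributes about $(K/n)^{2\gamma}$ to each term of (2.2), and the noise contributes about $1/K$ to each subtracted term of (2.3). Truncating pairs of scales along a hyperbola goes back to Smolyak [9], and Robins et al. [10] use it to control the variance of higher-order U-statistics. Here it controls a bias caused by dependence.

Last we smooth in $u$. Let $b=L(N+1)/n$ and $u\in\{1/n,\dots,1\}$. Choose a subinterval of $[0,1]$ of length $2qb$ that contains $u$, and cut it into $2q$ equal pieces. In the $k$th odd-numbered piece take the $N$ leftmost points $u_{i(k,1)}\le\dots\le u_{i(k,N)}$, breaking ties by index. They exist by (A$_4$) below. Set
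$$w_{i(k,\nu)}(u)=\frac1N\prod_{k'\ne k}\frac{u-u_{i(k',\nu)}}{u_{i(k,\nu)}-u_{i(k',\nu)}},\qquad 1\le k\le q,\quad 1\le\nu\le N,$$
and set all other weights to zero. For $s\le1$ this is a plain local average. The estimator is
$$\widehat h_n(u)=\sum_{i=1}^nw_i(u)R(z)_i,\tag{2.4}$$
extended to $[0,1]$ by taking a nearest grid point.

We use four conditions.

(A$_1$) Each $\phi\in\{g,f_1,\dots,f_d\}$ satisfies $|\phi|\le L$ and $|\phi(t)-\phi(t')|\le L|t-t'|^\gamma$.

(A$_2$) $h\ge1/L$, the functions $h,\dots,h^{(q-1)}$ are bounded by $L$, and $|h^{(q-1)}(u)-h^{(q-1)}(u')|\le L|u-u'|^{s-q+1}$.

(A$_3$) The $e_i$ are NA, with $Ee_i=0$, $Ee_i^2=1$ and $Ee_i^4\le L$.

(A$_4$) $t_1\le\dots\le t_n$, and each of $\{t_i\}$ and $\{u_i\}$ divides $[0,1]$ into gaps of length at most $L/n$.

## 3 Statements of the Results

The law of $\eta_1$ is fixed. A *model* is a choice of $\beta,f,g,h$ and of an error law satisfying (A$_1$)–(A$_3$). It is a *Gaussian model* if $\beta=0$, $f=0$ and the errors are jointly normal. A design is *monotone* if $u_1\le\dots\le u_n$. It is *regular* if $t_i=i/n$ and $\{u_i\}$ is a permutation of $\{t_i\}$.

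For a given design, the minimax error is
$$\mathcal R_n=\inf\Big\{x:\ \text{some estimator }\widetilde h\text{ has }\sup_{\text{models}}\mathbb P(\|\widetilde h-h\|_\infty>x)\le\tfrac14\Big\}.$$
The positive constants $c,C$ depend only on $\gamma,s,L,d$ and $V$.

**Theorem 3.1** *Under* (A$_1$)–(A$_4$),
$$\|\widehat h_n-h\|_\infty\le C(\rho_n+\delta_n\log n)$$
*for all large $n$ almost surely, and with probability tending to one uniformly over models and designs. For monotone designs the bound improves to $C(\rho_n+\delta_n)$.*

**Theorem 3.2** *Take any sequence of regular designs.*

(i) $\mathcal R_n\ge c(\rho_n+\delta_n)$.

(ii) *For every sequence of estimators $\widetilde h_n$ and every $u_0\in[0,1]$, there is a single model, with constant $h$ and one infinite NA sequence $\{e_i\}$, in which*
$$\mathbb P\big(|\widetilde h_n(u_0)-h(u_0)|\ge c\delta_n\ \text{infinitely often}\big)\ge\tfrac14.$$

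(iii) *If only Gaussian models with stationary errors and constant $h$ are allowed, the minimax error is still at least $c\delta_n(\log n)^{-1/(2\gamma+1)}$.*

**Theorem 3.3** (i) *There are regular designs for which $\mathcal R_n\ge c\delta_n(\log n)^{2\gamma/(2\gamma+1)}$.*

(ii) *There are regular designs such that, for every polynomial $F$ of degree at most two in $y=(y_1,\dots,y_n)^{\mathrm T}$, some Gaussian model has*
$$\mathbb P\big(|F(y)-h(\tfrac12)|\ge c\delta_n\log n\big)\ge\tfrac1{144}.$$

**Theorem 3.4** *Let $s\ge\frac12$. There are regular designs such that, for every nonnegative definite matrix $Q$, some Gaussian model has*
$$\mathbb P\Big(|y^{\mathrm T}Qy-h(\tfrac12)|\ge c\,n^{-2\gamma/(1+2\gamma+\gamma/s)}\Big)\ge\tfrac1{144}.$$

Since $\delta_n=n^{-1/3}$ at $\gamma=\frac14$, Theorems 3.1 and 3.2 give the following.

**Corollary 3.1** *Let $s=1$ and take any sequence of regular designs. An estimator of $h$ with uniform error $O(n^{-1/3}\log n)$ a.s. in every model exists if and only if $\gamma\ge\frac14$. For $\gamma>\frac14$, the estimator $\widehat h_n$ has uniform error $O((n^{-1}\log n)^{1/3})$ a.s., and this is the minimax rate.*

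**Remark 3.1** We obtain $\mathcal R_n\asymp\rho_n+\delta_n$ when $u_i=t_i=i/n$, and $\mathcal R_n\asymp\rho_n$ for every regular design when $\gamma>s/(2s+2)$. When $\gamma<s/(2s+2)$, Theorem 3.3(i) shows that the order of $\mathcal R_n$ depends on the pairing. For $\gamma\le s/(2s+2)$, our bounds for the worst pairing differ by the factor $(\log n)^{1/(2\gamma+1)}$, and we do not close this gap. By Theorem 3.3(ii), no quadratic estimator can lower the upper bound.

**Remark 3.2** Theorem 3.4 covers every average, with nonrandom nonnegative weights, of squared differences or of squared residuals from a linear smoother, even with $\beta$ known. Its bound exceeds that of Theorem 3.1 by a power of $n$ exactly when $\gamma<s/(2s+1)$. For $s=1$ and $\gamma=\frac14$, the two rates are $n^{-2/7}$ and $n^{-1/3}\log n$.

**Remark 3.3** Theorems 3.3, 3.6 and 3.9 of [4] concern $h$. Under the same moment conditions, Theorem 3.1 improves their rate by $(\log n)^{2/3}$ and replaces Sobolev smoothness above $\frac32$ of $g$ and $f_r$ by Hölder smoothness above $\frac14$. It also allows any pairing, whereas the weights in [4] are attached to the cells containing the $t_i$. Our estimator uses $\gamma$, $s$ and $L$. We do not study adaptation, or optimal rates for $\beta$ and $g$.

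## 4 Proofs of Theorems

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The constant $c_0>0$ is chosen sufficiently small. We begin with five lemmas.

**Lemma 4.1** (see [1]) (I) *A union of independent NA families is NA. Functions of disjoint subfamilies of an NA family are NA if they are all nondecreasing or all nonincreasing.*

(II) *A normal vector with nonpositive off-diagonal covariances is NA.*

(III) *Independent variables with log-concave densities are conditionally NA given almost every value of their sum.*

**Lemma 4.2** *Let $\xi_1,\dots,\xi_k$ be NA and $S=\sum(\xi_i-E\xi_i)$.*

(I) (see [11]) $ES^4\le C\{(\sum E\xi_i^2)^2+\sum E\xi_i^4\}$.

(II) *If $|\xi_i|\le A$, then with probability at least $1-2e^{-x}$,*
$$|S|\le C\Big\{\Big(x\sum E\xi_i^2\Big)^{1/2}+Ax\Big\}.$$
*If also $\xi_i\ge0$, then $\sum\xi_i\le C(\sum E\xi_i+Ax)$ on the same event.*

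Part (II) is Bernstein's inequality. Its usual proof applies because NA gives $E\prod e^{t\xi_i}\le\prod Ee^{t\xi_i}$ for all real $t$. For sums with signed coefficients, we apply the lemma separately to the positive and the negative coefficients.

**Lemma 4.3** *Let $v$ be a vector with nonnegative entries and $|v|<1$. Let $G\sim N(0,I-vv^{\mathrm T})$, and let $W$ be an independent standard normal variable conditioned to lie in $[-1,1]$. Then both $G$ and $G+Wv$ are NA.*

**Proof** For $G$, use Lemma 4.1(II). Coordinates with $v_i=0$ are independent of all others, so assume that all $v_i>0$.

Take independent $Z\sim N(0,I)$, $Z_0\sim N(0,1)$ and $U$ uniform on $[-1,1]$. Put $W_0=v^{\mathrm T}Z+(1-|v|^2)^{1/2}Z_0$. Then $W_0$ is standard normal, and $Z-W_0v$ is independent of $W_0$ and distributed as $G$. Hence $G+Wv$ has the law of $Z$ given $|W_0|\le1$.

The summands of $W_0+U$ are independent with log-concave densities. By Lemma 4.1, the law of $Z$ given $W_0+U=x$ is NA for almost every $x$. This is the law of $Z$ given $|W_0-x|\le1$, which is continuous in $x$ in total variation. Letting $x\to0$ proves the claim. $\square$

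**Lemma 4.4** *Let $m_k\ge1$ and $m_{k+1}\ge2m_k$. If $\|\phi_k\|_\infty\le m_k^{-\gamma}$ and $\phi_k$ has Lipschitz constant at most $m_k^{1-\gamma}$, then $\phi=\sum\phi_k$ satisfies $|\phi|\le C$ and $|\phi(t)-\phi(t')|\le C|t-t'|^\gamma$.*

**Proof** Use the Lipschitz bound when $m_k|t-t'|\le1$ and the uniform bound otherwise, and sum the geometric series. $\square$

**Lemma 4.5** *If $\xi$ is a polynomial of degree at most two in a normal vector, then $\mathbb P(|\xi|\ge|E\xi|/2)\ge1/144$.*

**Proof** Hypercontractivity [12, Chapter 5] gives $E\xi^4\le81(E\xi^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(\xi^2\ge E\xi^2/4)\ge(3/4)^2/81$. $\square$

**Proof of Theorem 3.1** Put $\alpha_n=1/\ell$ for monotone designs and $\alpha_n=1$ otherwise. We prove the bound $C(\rho_n+\alpha_n\ell\delta_n)$.

*Step 1. The weights.* Fix a grid point $u$ and write $w=w(u)$. It is an average of $N$ Lagrange interpolation formulas whose nodes are $b$-separated and within $2qb$ of $u$. It therefore reproduces polynomials of degree below $q$, and
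$$\|w\|_\infty\le C/N,\qquad\|w\|_1\le C,\qquad\Big|\sum_i w_ih(u_i)-h(u)\Big|\le Cb^s\le C\rho_n.\tag{4.1}$$
Moreover,
$$\|D_jw\|_\infty\le C/N,\qquad\|D_jw\|_1\le C\alpha_n\qquad(j<J).\tag{4.2}$$
For general designs this holds because each $P_k$ is a contraction in both norms. For monotone designs, $i(k,1),\dots,i(k,N)$ are consecutive integers. Each Lagrange coefficient is $C/b$-Lipschitz in the nodes, and each node moves monotonically in $\nu$ within an interval of length $b$. Thus $\sum|w_{i+1}-w_i|\le C/N$. On a block of level $j+1$, the entries of $|D_jw|$ are at most the oscillation of $w$ there. Hence $\|D_jw\|_1\le CK/N\le C/\ell$.

If $x'$ is constant on the blocks of level $j+1$, then $(D_jx)x'$ lies in the range of $D_j$. Consequently,
$$\langle w,(D_jx)x'\rangle=\langle D_jw,(D_jx)x'\rangle.\tag{4.3}$$

*Step 2. The linear part.* Let $\Omega_n$ be the event that $V/2\preceq n^{-1}\sum\Delta\eta_k\Delta\eta_k^{\mathrm T}\preceq2V$. By the strong law, it holds for all large $n$ almost surely.

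We have $\Delta X_k=\Delta\eta_k+O(n^{-\gamma})$ and $g(t_{2k})-g(t_{2k-1})=O(n^{-\gamma})$. So on $\Omega_n$,
$$|\widehat\beta_n-\beta|\le Cn^{-\gamma}+C|Z|,\qquad Z=n^{-1}\sum_k\Delta X_k\,\Delta(\sigma e)_k.$$
Lemma 4.2(I), applied conditionally on $\{\eta_i\}$, gives $E(|Z|^41_{\Omega_n})\le Cn^{-2}$. Since $n^{-2\gamma}=o(r_n)$,
$$\mathbb P\big(\Omega_n\cap\{|\widehat\beta_n-\beta|^2>r_n\}\big)\le Cn^{-2}r_n^{-2}\le Cn^{-1-1/(2s+1)}.\tag{4.4}$$

At most $(3n)^d$ points $\beta'\in n^{-1}\mathbb Z^d$ satisfy $|\beta'-\beta|^2\le r_n$. Fix one of them, and replace $\widehat\beta_n$ by $\beta'$ in the definition of $z$. It suffices to prove that
$$|\langle w,R(z)\rangle-h(u)|\le C(r_n+\alpha_n\ell/K)\tag{4.5}$$
outside an event of probability $O(n^{-d-3})$. Indeed, the theorem then follows from (2.1), (4.4), a union bound over $u$ and $\beta'$, and the Borel–Cantelli lemma. Below we use Lemma 4.2(II) at most $O(n\ell)$ times, always with $x=(d+5)\ell$, and we work outside all the exceptional events.

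*Step 3. Clipping.* Put $\theta=\beta-\beta'$ and $\mu_i=g(t_i)+f(t_i)^{\mathrm T}\theta$. Then $z_i$ is the clipped value of $x_i=x_i'+x_i''$, where $x_i'=\mu_i+\sigma_ie_i$ and $x_i''=\eta_i^{\mathrm T}\theta$. We have $E(x_i')^4\le C$ and $E(x_i'')^2\le Cr_n$. One of $|x_i'|$ and $|x_i''|$ is at least $|x_i|/2$, so
$$x_i^21_{\{|x_i|>\lambda\}}\le16\lambda^{-2}(x_i')^4+4(x_i'')^2,\qquad z_i^4\le16(x_i')^4+4\lambda^2(x_i'')^2.$$
Write $\bar z=Ez$ and $\zeta=z-\bar z$. The vector $\zeta$ is NA by Lemma 4.1(I), and the last display yields
$$\|\bar z-\mu\|_\infty\le Cr_n^{3/2},\quad|E\zeta_i^2-h(u_i)|\le Cr_n,\quad E\zeta_i^4\le C,\quad|\zeta_i|\le2\lambda.\tag{4.6}$$
Since $R$ is quadratic, there is a nonrandom vector $a$ such that
$$\langle w,R(z)\rangle=\langle w,R(\bar z)\rangle+\langle a,\zeta\rangle+\langle w,R(\zeta)\rangle=:\mathrm I_1+\mathrm I_2+\mathrm I_3.$$

*Step 4. The terms containing the mean.* By (A$_1$) and (A$_4$),
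$$\|(P_k-P_{k'})\mu\|_\infty\le C(2^{\max(k,k')}/n)^\gamma.\tag{4.7}$$
Hence (2.2), (4.2) and (4.3) give
$$|\langle w,R(\mu)\rangle|\le C(K/n)^{2\gamma}\Big(1+\sum_{j<J}\|D_jw\|_1\Big)\le C\alpha_n\ell/K.$$
Also $\|R(\bar z)-R(\mu)\|_\infty\le C\ell r_n^{3/2}\le Cr_n$. Thus $|\mathrm I_1|\le C(r_n+\alpha_n\ell/K)$.

By (2.2), $a$ is a sum of $2J+1$ vectors of the form $2(P_k-P_{k'})\{w\cdot(P_j-P_{j'})\bar z\}$, with all indices at most $2J$. By (4.6) and (4.7),
$$\|(P_j-P_{j'})\bar z\|_\infty\le C(K^2/n)^\gamma+Cr_n^{3/2}\le C/\ell.$$
So $\|a\|_\infty\le C/N$ and $\|a\|_1\le C$. Lemma 4.2 gives $|\mathrm I_2|\le C(\sqrt{\ell/N}+\lambda\ell/N)\le C\rho_n$.

*Step 5. The noise term.* By (2.3) and (4.3),
$$\mathrm I_3=\langle w,\zeta^2\rangle-\langle w,(P_J\zeta)^2\rangle-2\sum_{j<J}\langle D_jw,(D_j\zeta)(P_{2J-j}\zeta)\rangle.\tag{4.8}$$
Apply Lemma 4.2 to the NA families $\{(\zeta_i^+)^2\}$ and $\{(\zeta_i^-)^2\}$. With (4.1) and (4.6), this gives
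$$|\langle w,\zeta^2\rangle-h(u)|\le C\big(r_n+\sqrt{\ell/N}+\lambda^2\ell/N\big)\le Cr_n.\tag{4.9}$$

Now let $v$ be the vector of absolute values of $w$ or of some $D_jw$, and put $F_k(v)=2^k\langle v,(P_k\zeta)^2\rangle$. For a block $B$ of level $k$, let
$$S_B=|B|^{-1/2}\sum_{i\in B}\zeta_i,\qquad v_B=\sum_{i\in B}v_i\le C2^k/N.$$
Then $F_k(v)\le\sum_Bv_BS_B^2$. Nonpositive covariances give $ES_B^2\le C$, and Lemma 4.2 gives
$$S_B^2\le\tau_k:=C(\ell+\lambda^2\ell^22^{-k})\quad\text{for every block }B\text{ of level }k.$$
For each choice of sign, the variables $v_B\min\{(S_B^\pm)^2,\tau_k\}$ are nonnegative and NA as $B$ varies. Applying Lemma 4.2 to them, we obtain
$$F_k(v)\le\min\big\{\tau_k\|v\|_1,\ C(\|v\|_1+\ell\tau_k2^k/N)\big\}.$$
Because $\lambda^2\le\sqrt N$, it follows that
$$F_k(v)\le\begin{cases}C(\|v\|_1+1/\ell),&2^k\le N/\ell^3,\\ C\ell\|v\|_1,&2^k>N/\ell^3.\end{cases}\tag{4.10}$$
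Since $2^{2J}\le N\ell$, the second case occurs for only $O(\log\ell)$ indices $k\le2J$, and for no $k\le J$.

In particular, $|\langle w,(P_J\zeta)^2\rangle|\le C/K$. With $v=|D_jw|$, the Cauchy–Schwarz inequality bounds the $j$th summand in (4.8) by
$$CK^{-1}\big\{(F_j(v)+F_{j+1}(v))F_{2J-j}(v)\big\}^{1/2}.$$
By (4.2) and (4.10), the sum over $j$ is at most $C\alpha_n(J+\sqrt\ell\log\ell)/K\le C\alpha_n\ell/K$. Together with (4.9) and Step 4, this proves (4.5). $\square$

In the remaining proofs $\beta=0$ and $f=0$. The $X_i$ then have a fixed law and are independent of $y$, so they carry no information. Fix a smooth function $\psi$ with $0\le\psi\le1$, supported in $[-\frac14,\frac14]$ and equal to one on $[-\frac18,\frac18]$.

**Proof of Theorem 3.2** (i) The bound $c\rho_n$ is standard. Take $g=0$, i.i.d. normal errors and $m=\lceil(n/\ell)^{1/(2s+1)}\rceil$. The variance functions $1+c_0m^{-s}\psi(mu-k+\frac12)$, $1\le k\le m$, are $c_0m^{-s}$ apart. Their pairwise Kullback–Leibler divergences are at most $Cc_0^2nm^{-2s-1}\le Cc_0^2\log m$. Fano's inequality [13, Chapter 2] gives $\mathcal R_n\ge c\rho_n$.

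For the bound $c\delta_n$, put $m=\lceil n^{1/(2\gamma+1)}\rceil$ and $a=c_0m^{-\gamma}$. For $0\le k\le m$ let
$$I_k=\{t:-1<mt-k\le1\},\qquad\phi_k(t)=\cos\big(\tfrac\pi2(mt-k)\big)1_{I_k}(t).$$
Every $t_i$ lies in exactly two of the $I_k$, and $\sum_k\phi_k(t_i)^2=1$. For $\omega\in[-1,1]^{m+1}$, the function $g_\omega=a\sum_k\omega_k\phi_k$ is bounded by $2a$ and has Lipschitz constant at most $\pi ma$. It satisfies (A$_1$) by Lemma 4.4.

The vector $v_k=(a\phi_k(t_i))_{t_i\in I_k}$ is nonnegative, and $|v_k|^2\le3a^2n/m\le3c_0^2<1$. Take pairs $(G^{(k)},W_k)$ as in Lemma 4.3, independently over $k$, and put
$$G_i=\sum_{k:\,t_i\in I_k}G_i^{(k)},\qquad Y_i=G_i+g_W(t_i).$$
By Lemmas 4.1(I) and 4.3, both $\{G_i\}$ and $\{Y_i\}$ are NA. They are centred, and their variances do not depend on $i$:
$$\operatorname{Var}G_i=h^{(0)}:=2-a^2,\qquad\operatorname{Var}Y_i=h^{(1)}:=2-a^2+a^2\operatorname{Var}W_1.$$
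Since $G_i$ is normal and $|Y_i-G_i|\le2a$, the standardized fourth moments are $3+o(1)\le L$.

Thus $Y$ is a sample from a model with $g=0$ and $h\equiv h^{(1)}$. Conditionally on $W=\omega$, the same $Y$ is a sample from a model with $g=g_\omega$ and $h\equiv h^{(0)}$. Any estimate of $h(u_0)$ is at distance at least $(h^{(1)}-h^{(0)})/2\asymp\delta_n$ from one of the two values. So in one of these models its error is that large with probability at least $\frac12$.

(ii) We repeat this construction along a sparse sequence $n_1<n_2<\cdots$. Stage $k$ consists of a function $g_k$, a constant $h_k\in[1,\frac32)$, and an absolutely continuous law of $(e_1,\dots,e_{n_k})$ satisfying (A$_3$). Start with $n_0=0$, $g_0=0$ and $h_0=1$.

Given stage $k-1$, take a large $n=n_k$, with the objects of part (i) independent of the errors already defined. Put $\kappa=(h_{k-1}/h^{(0)})^{1/2}\in[2^{-1/2},1]$. Keep the old errors, and consider the following candidates, in which $n_{k-1}<i\le n$:
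$$\begin{array}{llll}
(\mathrm a_\omega)&g_k=g_{k-1}+\kappa g_\omega,&h_k=h_{k-1},&e_i=G_i/\sqrt{h^{(0)}};\\
(\mathrm b)&g_k=g_{k-1},&h_k=\kappa^2h^{(1)},&e_i=Y_i/\sqrt{h^{(1)}}.
\end{array}$$
The two values of $h_k$ differ by at least $4c\delta_n$.

If $\omega$ is drawn from the law of $W$, the observations with $i>n_{k-1}$ have the same law under (a) and (b). The first $n_{k-1}$ observations differ only by a translation and a dilation that tend to the identity as $n\to\infty$, uniformly in $\omega$. They are built from a fixed absolutely continuous vector, so this change tends to zero in total variation. Hence, for large $n$, the mixture (a) is within $\frac13$ of (b) in total variation. Some candidate therefore has
$$\mathbb P\big(|\widetilde h_{n_k}(u_0)-h_k|\ge2c\delta_{n_k}\big)\ge\tfrac13.\tag{4.11}$$
Take it as stage $k$.

For every candidate, $\|g_k-g_{k-1}\|_\infty+|h_k-h_{k-1}|\le Ca$, which tends to zero as $n_k\to\infty$. We may thus choose $n_k$ so large that all of the following hold:

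- $h_k<\frac32$, and $m$ is at least twice its previous value;
- $|h_k-h_{k-1}|\le2^{-k}c\delta_{n_j}$ for every $1\le j<k$;
- the law of the sample of size $n_j$ changes by at most $2^{-k}/12$ in total variation, for every $1\le j<k$.

The limit $g=\lim g_k$ satisfies (A$_1$) by Lemma 4.4. The constant $h=\lim h_k$ satisfies (A$_2$), and the infinite error sequence satisfies (A$_3$). In this model, (4.11) gives $\mathbb P(|\widetilde h_{n_k}(u_0)-h|\ge c\delta_{n_k})\ge\frac14$ for every $k$. The reverse Fatou lemma proves (ii).

(iii) Let $T=\lceil(n^{2\gamma}\ell)^{1/(2\gamma+1)}\rceil$. With i.i.d. standard normal $\xi_k$, put
$$\mu_i=c_0T^{-1}\sum_{k\in\mathbb Z}\xi_k\psi((i-k)/T).$$
This sequence is stationary with variance of order $c_0^2/T$. Its covariances are nonnegative, with row sums at most $c_0^2$. So $I-\operatorname{Cov}(\mu)$ is the covariance of a stationary Gaussian NA sequence. Adding such a sequence, independently, to $\mu$ produces i.i.d. standard normal observations.

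Also $\operatorname{Var}(\mu_{i+1}-\mu_i)\le Cc_0^2T^{-3}$ and $\sqrt{\ell/T}\le(T/n)^\gamma$. Hence, with probability tending to one,
$$|\mu_i|+T|\mu_{i+1}-\mu_i|\le Cc_0(T/n)^\gamma\qquad(0\le i\le n).$$
On this event the linear interpolant of the points $(i/n,\mu_i)$ satisfies (A$_1$). As in (i), the variances $1$ and $1-\operatorname{Var}\mu_0$ cannot be distinguished, which gives the bound $c/T$. $\square$

The last two proofs use *periodic designs*. Let $T$ be an integer with $T\to\infty$ and $T/n\to0$, and let $M=\lfloor n/T\rfloor$. Put $t_i=i/n$ and
$$u_{(p-1)T+r}=\frac{(r-1)M+p}n\quad(1\le p\le M,\ 1\le r\le T),\qquad u_i=\frac in\quad(i>MT).$$
This design is regular. In period $p$ we have $u_i=U_p(t_i)$, where $U_p$ is affine with slope $M$, and $u_i$ runs from below $\frac14$ to above $\frac34$. The indices $i>MT$ have $u_i>\frac34$. Define
$$\psi_j(u)=\psi\big(2^j(u-\tfrac12)\big),\qquad\psi_{pj}=\psi_j\circ U_p,\qquad v_{pj}=(\psi_{pj}(t_i))_{i\le n}.$$
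The functions $\psi_{pj}$ have disjoint supports for different $p$, and Lipschitz constants at most $C2^jn/T$. We have $\psi_j\psi_k=\psi_k$ for $k>j$. Within a period the $u_i$ are at least $1/(2T)$ apart, so
$$0\le\langle v_{pj},v_{pk}\rangle\le2T\,2^{-\max(j,k)}\qquad(2^j,2^k\le T).\tag{4.12}$$

**Proof of Theorem 3.3** Let $A=2\sqrt\ell$ for part (i) and $A=1$ for part (ii). In this proof only, put
$$K=\lceil(n^{2\gamma}A^2)^{1/(2\gamma+1)}\rceil,\qquad J=\lfloor\epsilon\log_2n\rfloor,\qquad T=2^JK.$$
Fix $\epsilon>0$ so small that $T/n\to0$ and $J4^{qJ}/K\to0$. Then $2^{2J}\le T$. For $0\le j\le2J$ let $a_j=c_0A^{-1}(2^{-j}T/n)^\gamma$, so that
$$a_ja_{2J-j}=a_J^2\sim c_0^2/K.$$

Take independent $\xi_{pj}$, standard normal in (i) and uniform on $\{-1,1\}$ in (ii). Define two random means
$$g^\pm=\sum_{p=1}^M\sum_{j=0}^{J-1}\xi_{pj}\big(a_j\psi_{pj}\pm a_{2J-j}\psi_{p,2J-j}\big).$$
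By Lemma 4.4, both satisfy (A$_1$) when all $|\xi_{pj}|\le A$. This event has probability at least $1-2/n$ in (i) and is certain in (ii). At the design points,
$$\operatorname{Cov}(g^+)-\operatorname{Cov}(g^-)=2a_J^2\Gamma,\qquad\Gamma=\sum_p\ \sum_{0\le j\le2J,\ j\ne J}v_{pj}v_{p,2J-j}^{\mathrm T}.\tag{4.13}$$

Although $\Gamma$ contains $2J$ scales, its operator norm is only of order $K$. To see this, put $\bar v_{pj}=(2^{-j}T)^{-1/2}v_{pj}$. These vectors are orthogonal for different $p$, and (4.12) gives $0\le\langle\bar v_{pj},\bar v_{pk}\rangle\le2\cdot2^{-|j-k|/2}$. Their Gram matrix has row sums at most 12. Therefore
$$|x^{\mathrm T}\Gamma x|\le K\sum_{p,j}\langle\bar v_{pj},x\rangle^2\le12K|x|^2.$$

For small $c_0$, the matrix $\Sigma^+=I-2a_J^2\Gamma$ is thus positive definite. Its off-diagonal entries are nonpositive, and its diagonal entries are $h^+(u_i)$, where
$$h^+=1-4a_J^2\sum_{j=J+1}^{2J}\psi_j.$$
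The function $h^+-1$ and its first $q$ derivatives are $O(J4^{qJ}/K)=o(1)$, so (A$_2$) holds.

Combine $g^+$ with $N(0,\Sigma^+)$ noise, which is NA by Lemma 4.1(II). Combine $g^-$ with $N(0,I)$ noise, so that $h^-\equiv1$. By (4.13), $y$ has mean zero and the same covariance under both mixtures, whereas
$$h^-(\tfrac12)-h^+(\tfrac12)=4Ja_J^2\asymp\ell/K.$$

In (i) both mixtures are normal, hence equal. Every estimator then errs by at least $2Ja_J^2$ with probability at least $\frac12-\frac2n$ in some model. Here $\ell/K\asymp\delta_n\ell^{2\gamma/(2\gamma+1)}$.

In (ii), $F(y)$ has the same expectation under both mixtures. Its absolute bias is therefore at least $2Ja_J^2\asymp\delta_n\ell$ in some Gaussian model, and Lemma 4.5 applies. $\square$

**Proof of Theorem 3.4** Put $\epsilon_n=n^{-2\gamma/(1+2\gamma+\gamma/s)}$ and $\epsilon=c_0\epsilon_n$. Choose $j$ with $2^j\le\epsilon_n^{-1/s}<2^{j+1}$, and take the periodic design with $T=\lceil2^{j/2}/\epsilon_n\rceil$. Then $(T/n)^{2\gamma}\asymp\epsilon_n$, and $2^j\le T$ because $s\ge\frac12$. Consider the following Gaussian models, with $\xi_p\in\{-1,1\}$.

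| | Mean $g$ | Noise covariance | Variance function $h$ |
|---|---|---|---|
| (a) | $0$ | $I$ | $1$ |
| (b) | $\sqrt\epsilon\sum_p\xi_p\psi_{p0}$ | $I$ | $1$ |
| (c) | $0$ | $I-\epsilon\sum_pv_{pj}v_{pj}^{\mathrm T}$ | $1-\epsilon\psi_j^2$ |
| (d) | $0$ | $I-\epsilon\sum_p(v_{pj}v_{p0}^{\mathrm T}+v_{p0}v_{pj}^{\mathrm T})$ | $1-2\epsilon\psi_j$ |

Condition (A$_1$) holds because $\sqrt\epsilon\le C\sqrt{c_0}(T/n)^\gamma$, and (A$_2$) holds because $\epsilon2^{js}\le c_0$. By (4.12), the matrices subtracted in (c) and (d) have norm at most $4\epsilon T2^{-j/2}\le8c_0<1$. Their entries are nonnegative, so (A$_3$) holds as well.

Put $H_{kk'}=\sum_pv_{pk}^{\mathrm T}Qv_{pk'}$. Suppose that $y^{\mathrm T}Qy$ has absolute bias at most $\epsilon/5$ for $h(\frac12)$ in all these models. Averaging (b) over the signs, we see that each of
$$\operatorname{tr}Q-1,\quad\operatorname{tr}Q-1+\epsilon H_{00},\quad\operatorname{tr}Q-1+\epsilon(1-H_{jj}),\quad\operatorname{tr}Q-1+2\epsilon(1-H_{0j})$$
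has absolute value at most $\epsilon/5$. Subtracting the first from the others gives
$$H_{00}\le\tfrac25,\qquad H_{jj}\le\tfrac75,\qquad H_{0j}\ge\tfrac45.$$
Since $Q$ is nonnegative definite, $H_{0j}^2\le H_{00}H_{jj}$. This would give $\frac{16}{25}\le\frac{14}{25}$, a contradiction. So the absolute bias exceeds $\epsilon/5$ in one of the models, and Lemma 4.5 completes the proof. $\square$
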